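# Small One-Exact Pareto Sets for Submodular Profits at the 1 − 1/e Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

A one-exact approximate Pareto set for a cost–profit problem contains, for every budget, a solution that respects the budget and attains a fixed fraction of the best profit. The framework of Bökler, Chimani, and Jasper computes such sets for **APX**-hard problems. It loses a factor $1-\varepsilon$ against its oracle, and for constant-factor oracles its output can be $\Theta(1/\varepsilon)$ times larger than necessary. No algorithm that only calls the oracle avoids this overhead. We ask whether the underlying problems force it as well.

For monotone submodular profits and positive linear costs, which include Prize-Collecting Set Cover, they do not. We give a deterministic polynomial-time algorithm that computes a $(1,1-1/e)$-Pareto set whose size is within an absolute constant factor of the smallest such set. There is no loss of $\varepsilon$, the accuracy is optimal unless $\mathbf P=\mathbf{NP}$, and the same constant holds for every lower accuracy. Our proof gives the constant $1200$. At accuracy $1-1/e$, no constant below $2$ is possible unless $\mathbf P=\mathbf{NP}$. Under the same assumption, adding a cardinality constraint makes an overhead of $\Omega(1/\varepsilon)$ unavoidable at accuracy $(1-\varepsilon)(1-1/e)$.

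**Keywords and phrases** multiobjective optimization, approximate Pareto sets, submodular maximization

## 1 Introduction

A decision maker who has not yet fixed a budget needs a list of alternatives. The list should contain a good solution for whichever budget is chosen, and it should be short. *Approximate Pareto sets* [11] formalize the first requirement. If the cost $c$ is minimized and the profit $f$ is maximized, a *one-exact* $(1,\gamma)$-Pareto set [6] contains, for every solution $Z$, a solution $S$ with $c(S)\le c(Z)$ and $f(S)\ge\gamma f(Z)$. For the second requirement, one compares the output with a smallest set $\mathcal P^{\min}$ of the same accuracy $\gamma$. We call $|\mathcal P|/|\mathcal P^{\min}|$ the *size ratio* of an output $\mathcal P$.

Constant size ratios are known for biobjective problems whose auxiliary single-objective problems have approximation schemes [3, 6, 14]. Bökler, Chimani, and Jasper [2] treat the **APX**-hard case. From an oracle of accuracy $\beta$ for a minimization problem, they obtain a $(1,(1+\varepsilon)\beta)$-Pareto set with size ratio at most $2\lceil\log_{1+\varepsilon}\beta\rceil+2$ [2, Thm. 15]. They also show that algorithms that obtain solutions only from this oracle cannot guarantee a ratio below roughly $\log_{1+\varepsilon}\beta$ [2, Thm. 16]. The guarantee thus diverges as the accuracy approaches that of the oracle. Is this a property of the problems, or only of the oracle model?

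We study this question for one of their applications, *Prize-Collecting Set Cover*, and more generally for monotone submodular profits with linear costs. For a single budget, the best polynomial-time ratio is $\alpha:=1-1/e$, unless $\mathbf P=\mathbf{NP}$ [4, 7, 13]. The framework of [2] yields accuracy $(1-\varepsilon)\alpha$ with size ratio $\Theta(1/\varepsilon)$, and gives nothing for $\varepsilon=0$. Vombatkere and Terzi [15] compute $(1,\alpha)$-Pareto sets of linear size for unit costs. For general linear costs, their guarantees either lose in both objectives or depend on the instance. They do not bound the size ratio.

**Contribution.** For every monotone submodular profit, given by a value oracle, and all positive linear costs, we compute a $(1,\alpha)$-Pareto set with size ratio at most $1200$ in polynomial time (Theorem 14). The same bound holds for every accuracy $\gamma\le\alpha$, and for $\gamma<\alpha$ our bound is never worse than that of [2]. We have not optimized the constant: it is the smaller of the two bounds only for $\varepsilon$ below roughly $10^{-3}$. What it shows is that the size ratio stays bounded all the way to the approximability threshold.

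We complement this with two lower bounds, both assuming $\mathbf P\ne\mathbf{NP}$. For Prize-Collecting Set Cover at accuracy $\alpha$, no constant size ratio below $2$ is possible (Theorem 16). If solutions may additionally contain at most $k$ sets, the size ratio is $\Omega(1/\varepsilon)$ at accuracy $(1-\varepsilon)\alpha$ and unbounded at accuracy $\alpha$ (Theorem 17). So the overhead of [2] is avoidable for one problem and inherent for a close neighbor.

Our algorithm computes *margins*, which certify by how much a solution exceeds $\alpha$ times the optimum. Many solutions are needed only where margins are small. We show that, at each scale, small margins occur only near zero and near one other profit value. We also show that the presence of a small margin forces *every* Pareto set to be correspondingly large.

The closest earlier idea is due to Rubinstein and Zhao [12]. For cardinality constraints, they combine the greedy inequalities of several budgets and show that the ratio $1-1/e$ cannot be tight for widely spread budgets at once. Lemma 12 is a quantitative form of this phenomenon, adapted to arbitrary costs and to computable upper bounds. We also use partial enumeration [7, 13], the upper bounds that a greedy run provides [1, 9, 10], and the piecewise linear view of such a run [5].

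## 2 Preliminaries

Let $[n]:=\{1,\dots,n\}$. An instance consists of a set $N$ of $n$ items, costs $c\colon N\to\mathbb Q_{>0}$, and a monotone submodular function $f\colon 2^N\to\mathbb Q_{\ge0}$ with $f(\emptyset)=0$. We access $f$ through a value oracle and assume that its values have polynomial encoding length. We write $c(S):=\sum_{u\in S}c(u)$, $f(u):=f(\{u\})$, and $f(u\mid S):=f(S\cup\{u\})-f(S)$. Items with $f(u)=0$ never add profit, and we discard them. The *solutions* are the non-empty subsets of $N$. For a solution $Z$, let $\mu(Z):=\max_{u\in Z}f(u)$.

Throughout, $\alpha=1-1/e$, and the accuracy $\gamma\in(0,\alpha]$ is rational or equal to $\alpha$. A solution $S$ *approximates* $Z$ if $c(S)\le c(Z)$ and $f(S)\ge\gamma f(Z)$. We let $\mathcal P^{\min}$ be a minimum-size $(1,\gamma)$-Pareto set and define

$$\lambda:=\log_{\alpha/\gamma}(1/\alpha),$$

with $\lambda=\infty$ for $\gamma=\alpha$. In this notation, [2] guarantees size ratio $2\lceil\lambda\rceil+2$. For $\gamma=(1-\varepsilon)\alpha$ and small $\varepsilon$, we have $\lambda\approx0.46/\varepsilon$.

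▶ **Observation 1.** *In any cost–profit problem with profits in $[f_{\min},f_{\max}]\subset\mathbb R_{>0}$, we have $|\mathcal P^{\min}|\le1+\log_{1/\gamma}(f_{\max}/f_{\min})$. For the instances above, also $|\mathcal P^{\min}|\le2n$.*

**Proof.** A cheapest solution of profit at least $h$ approximates every solution with profit in $[h,h/\gamma]$. The thresholds $h=f_{\min}\gamma^{-\ell}$ give the first bound.

For the second, sort the items so that $f(u_1)\le\dots\le f(u_n)$, and let $F_j:=\sum_{i\le j}f(u_i)$. Given $Z$, let $j$ be minimal with $f(Z)\le F_j$. Since $f(Z)>F_{j-1}$, the set $Z$ contains some $u_i$ with $i\ge j$. Hence $f(Z)\ge\max\{F_{j-1},f(u_j)\}\ge F_j/2$. As $2\gamma^2<1$, two thresholds suffice for each interval $[F_j/2,F_j]$. ◀

## 3 A Framework Based on Margins

This section does not use submodularity. We first define the information that replaces the oracle of [2], and then show how to turn it into a small Pareto set.

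▶ **Definition 2** (Certified staircase). *A* staircase *is a sequence of solutions $S_1,\dots,S_m$ with costs $b_1<\dots<b_m$ and profits $a_1<\dots<a_m$, where $b_1$ is the minimum cost of any solution. We set $a_0:=0$. The* index *of a solution $Z$ is the largest $i$ with $b_i\le c(Z)$. The staircase is* certified *by* margins *$s_1,\dots,s_m>0$ if*

$$\alpha f(Z)\le a_i-s_i\qquad\text{for every solution $Z$ of index $i$.}$$

*A certified staircase is* rigid *if the following two conditions hold.*

- **(R1)** *For all $1\le k\le i\le m$, we have $a_k\le5a_{k-1}+8s_i$.*
- **(R2)** *For all $i<j$ and $s:=\max\{s_i,s_j\}$, if $a_i\ge240s$ then $a_j-a_i\le90s$.*

Condition (R2) says that steps with small margins and large profits are close to each other. Condition (R1) says that the profits between $s_i$ and $a_i$ have no large multiplicative gaps. Algorithm 1 scans the staircase and selects a step whenever the last selected one is no longer certified to suffice.

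---

**Algorithm 1** Thinning a certified staircase.

**Input:** certified staircase, accuracy $\gamma\in(0,\alpha]$

1. $\mathcal P\leftarrow\emptyset$, $h\leftarrow0$
2. **for** $i=1,\dots,m$ **do**
3. &emsp;**if** $\alpha h<\gamma(a_i-s_i)$ **then** $\mathcal P\leftarrow\mathcal P\cup\{S_i\}$, $h\leftarrow a_i$
4. **return** $\mathcal P$

---

We call an index $i$ *selected* if $S_i\in\mathcal P$.

▶ **Lemma 3.** *The set $\mathcal P$ is a $(1,\gamma)$-Pareto set. Any two selected indices $i<j$ satisfy $a_i<\frac\gamma\alpha(a_j-s_j)$.*

**Proof.** Let $Z$ have index $i$. After iteration $i$, we have $h\ge\frac\gamma\alpha(a_i-s_i)\ge\gamma f(Z)>0$. Thus $h$ is the profit of a selected solution of cost at most $b_i\le c(Z)$. The second claim is the test in iteration $j$, at which time $h\ge a_i$. ◀

To compare $\mathcal P$ with $\mathcal P^{\min}$, we give each $X\in\mathcal P^{\min}$ the *window* $[\alpha f(X),\,f(X)/\gamma]$.

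▶ **Observation 4.** *Every profit $a_k$, $k\in[m]$, lies in a window.*

**Proof.** Let $X\in\mathcal P^{\min}$ approximate $S_k$. Then $a_k\le f(X)/\gamma$. The index of $X$ is at most $k$, so $\alpha f(X)\le a_k$. ◀

Away from the threshold, a count like that of [2, Lemma 14] is sufficient.

▶ **Lemma 5.** *For $\gamma<\alpha$, we have $|\mathcal P|\le(2\lambda+2)\,|\mathcal P^{\min}|$.*

**Proof.** Suppose a window contains $r$ selected profits. By Lemma 3, $(\alpha/\gamma)^{r-1}\le\frac1{\alpha\gamma}=(\alpha/\gamma)^{2\lambda+1}$. ◀

Close to the threshold we use rigidity. A step with a small margin is charged to a window at the scale of its *margin*, which may lie far below its profit.

▶ **Lemma 6.** *If the staircase is rigid and $\gamma\ge0.63$, then $|\mathcal P|\le1164\,|\mathcal P^{\min}|$.*

**Proof.** The endpoints of a window differ by the factor $\frac1{\alpha\gamma}<2.52$. Call a selected index $i$ *coarse* if $a_i\le480s_i$, and *fine* otherwise.

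We charge each coarse index $i$ to a window containing $a_i$. By Lemma 3, coarse indices $i<j$ satisfy $a_i<(1-\frac1{480})a_j$. So each window is charged at most $1+\lfloor480\ln2.52\rfloor=444$ coarse indices.

For a fine index $i$, let $k$ be minimal with $a_k>480s_i$. Then $k\le i$ and $a_{k-1}\le480s_i$, so (R1) gives

$$480s_i<a_k\le2408s_i.$$

We charge $i$ to a window containing $a_k$. The margins of the fine indices charged to one window differ by a factor of at most $2.52\cdot2408/480<16$. We can therefore split these indices into four classes, each with margins in an interval $[t,2t]$.

Fix a class, let $i$ be its smallest index, and let $j$ be any other. For $s=\max\{s_i,s_j\}$, we have $240s\le480t\le480s_i<a_i$. Thus (R2) gives $a_j-a_i\le180t$. By Lemma 3, successive profits in the class differ by more than $t$, so the class has at most $180$ members.

In total, each window is charged at most $444+4\cdot180=1164$ indices. ◀

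For $\gamma<0.63$, we have $\lambda<140$, so Lemma 5 gives a ratio below $282$. Together, the lemmas yield:

▶ **Theorem 7.** *Given a rigid certified staircase and $\gamma\in(0,\alpha]$, Algorithm 1 returns a $(1,\gamma)$-Pareto set with size ratio at most $\min\{1200,\,2\lambda+2\}$.*

## 4 Finding Rigid Staircases

We now construct a rigid certified staircase for submodular profits. The solutions come from polynomially many greedy runs, none of which depends on a budget.

**Greedy Runs.** The *run* with *seed* $Y\subseteq N$ and *pool* $R\subseteq N\setminus Y$ starts from $Y_0:=Y$. For $0\le j<|R|$, it forms $Y_{j+1}$ by adding an item $u\in R\setminus Y_j$ that maximizes $f(u\mid Y_j)/c(u)$. Let $\rho_j$ be this maximum, and let $\rho_{|R|}:=0$. We call the sets $Y_j$ the *prefixes* of the run.

Let $G\colon[0,\infty)\to\mathbb R$ interpolate the points $(c(Y_j\setminus Y),f(Y_j))$ linearly and be constant after the last one. Further, let

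$$U(b):=\min_{0\le j\le|R|}\bigl(f(Y_j)+\rho_jb\bigr).$$

The function $U$ is non-decreasing. The following facts are standard, cf. [5, 10].

▶ **Lemma 8.** *Every run has the following properties.*

**(a)** *For all $Z\subseteq R$, we have $f(Y\cup Z)\le U(c(Z))$.*

**(b)** *If $b>0$, $v\le U(b)$, and $0\le t\le t'$, then $G(t')-v\ge e^{-(t'-t)/b}\,(G(t)-v)$.*

**(c)** *Let $\theta\ge0$ satisfy $f(u\mid Y)\le\theta$ for all $u\in R$. For every $t>0$, some prefix $Y_j$ has $c(Y_j\setminus Y)<t$ and $f(Y_j)\ge G(t)-\theta$.*

**Proof.** (a) For every $j$, we have $f(Y\cup Z)\le f(Y_j)+\sum_{u\in Z\setminus Y_j}f(u\mid Y_j)\le f(Y_j)+\rho_jc(Z)$.

(b) On the linear piece starting at $Y_j$, we have $G(t)+bG'(t)\ge f(Y_j)+b\rho_j\ge v$. So the continuous function $e^{t/b}(G(t)-v)$ is non-decreasing.

(c) Take the largest $j$ with $c(Y_j\setminus Y)<t$. Either $j=|R|$ and $G(t)=f(Y_j)$, or $G(t)\le f(Y_{j+1})\le f(Y_j)+\theta$. ◀

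**The Staircase.** Let $\mu_1<\dots<\mu_p$ be the distinct values $f(u)$ for $u\in N$, and set $\mu_0:=0$ and $\mu_{p+1}:=\infty$. The *candidates* are the following solutions.

1. All non-empty sets of at most four items.
2. For each $Y\subseteq N$ with $|Y|=4$, the prefixes of the run with seed $Y$ and pool $\{u\notin Y: f(u\mid Y)\le\theta_Y\}$, where $\theta_Y:=(f(Y)-\mu(Y))/3$.
3. For each $q\in\{0,\dots,p\}$, the non-empty prefixes of the run with empty seed and pool $N_q:=\{u: f(u)\le\mu_q\}$. We denote the functions of this run by $G_q$ and $U_q$.

Let $S_1,\dots,S_m$ be the candidates that no other candidate dominates, keeping one per point and sorting by cost. Since all singletons are candidates, this is a staircase. With $b_{m+1}:=c(N)+1$, the value $a_i$ is the maximum profit of a candidate of cost less than $b_{i+1}$.

For a solution $Z$ of index $i$, define its *surplus* as $\sigma(Z):=a_i-\alpha f(Z)$. We need margins that bound the surplus from below. The first bound comes from partial enumeration as in [7, 13], where we keep track of what the analysis leaves over.

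▶ **Lemma 9.** *Every solution $Z$ satisfies $\sigma(Z)\ge\mu(Z)/e$.*

**Proof.** It suffices to find a candidate of cost at most $c(Z)$ and profit at least $\alpha f(Z)+\mu(Z)/e$. If $|Z|\le4$, take $Z$ itself.

Otherwise, pick four items from $Z$, each time one of maximum marginal profit, and call this set $Y$. Their marginal profits are $d_1\ge d_2\ge d_3\ge d_4$, with $d_1=\mu(Y)=\mu(Z)$. Every $u\in Z\setminus Y$ has $f(u\mid Y)\le d_4\le(d_2+d_3+d_4)/3=\theta_Y$. So $Z\setminus Y$ lies in the pool of the run with seed $Y$.

Let $b:=c(Z\setminus Y)$. Lemma 8(a) gives $f(Z)\le U(b)$, and then Lemma 8(b) gives $G(b)\ge\alpha f(Z)+f(Y)/e$. By Lemma 8(c), some prefix of cost less than $c(Z)$ has profit at least

$$\alpha f(Z)+\frac{\mu(Z)+3\theta_Y}{e}-\theta_Y\ \ge\ \alpha f(Z)+\frac{\mu(Z)}e.\qquad◀$$

The second bound says that a large gap in the staircase increases the surplus of all later solutions. Such a gap is caused by a valuable item, which can be exchanged into any solution that is at least as expensive.

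▶ **Lemma 10.** *If $Z$ has index $i$ and $k\in[i]$, then $a_k\le5a_{k-1}+8\sigma(Z)$.*

**Proof.** Let $\sigma:=\sigma(Z)$ and $y:=a_{k-1}/\alpha$. By Lemma 9, every set of cost less than $b_k$ has profit at most $y$. Pick any $u\in S_k$. Then $a_k\le f(S_k\setminus\{u\})+f(u)\le y+f(u)$.

Since $c(u)\le b_k\le c(Z)$, there is an inclusion-minimal $T\subseteq Z$ with $c(T)\ge c(u)$. Removing one item from $T$ leaves a set of cost less than $b_k$. Hence $f(T)\le y+\mu(Z)\le y+e\sigma$, again by Lemma 9.

The solution $Z':=(Z\setminus T)\cup\{u\}$ satisfies $c(Z')\le c(Z)$, $f(Z')\ge f(Z)-y-e\sigma$, and $\mu(Z')\ge f(u)$. Its index is at most $i$, so Lemma 9 applied to $Z'$ gives

$$\alpha f(Z)+\sigma=a_i\ \ge\ \alpha\bigl(f(Z)-y-e\sigma\bigr)+f(u)/e.$$

Using $e\alpha=e-1$, this rearranges to $f(u)\le(e-1)y+e^2\sigma$. Thus $a_k\le\frac e\alpha a_{k-1}+e^2\sigma$, where $e/\alpha<5$ and $e^2<8$. ◀

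**Margins.** For $i\in[m]$, we define $s_i:=\max\{s_i^{\mathrm{gap}},s_i^{\mathrm{run}}\}$, where

$$s_i^{\mathrm{gap}}:=\max_{k\in[i]}\frac{a_k-5a_{k-1}}8,\qquad s_i^{\mathrm{run}}:=\max_{0\le q\le p}\ \min\Bigl\{\frac{\mu_{q+1}}e,\ a_i-\alpha U_q(b_{i+1})\Bigr\}.$$

▶ **Lemma 11.** *These margins certify the staircase and satisfy (R1).*

**Proof.** Condition (R1) holds by definition, and $s_i\ge a_1/8>0$. Let $Z$ have index $i$. Lemma 10 gives $\sigma(Z)\ge s_i^{\mathrm{gap}}$. Now fix $q$. If $Z\subseteq N_q$, then $f(Z)\le U_q(b_{i+1})$ by Lemma 8(a). Otherwise $\mu(Z)\ge\mu_{q+1}$, and Lemma 9 gives $\sigma(Z)\ge\mu_{q+1}/e$. Hence $\sigma(Z)\ge s_i^{\mathrm{run}}$. ◀

**Rigidity.** It remains to prove (R2). If the ratio $\alpha$ is nearly tight for a run at budget $b$, then $G$ stays close to the curve $U(b)(1-e^{-t/b})$ on $[0,b]$. Two values of such a curve determine its height. This restricts the other budgets at which the ratio can be nearly tight.

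▶ **Lemma 12.** *Consider a run with empty seed. Let $0<b\le b'$, $v:=U(b)$, $v':=U(b')$, and $\eta>0$. If*

$$G(b)\le\alpha v+\eta,\qquad G(b')\le\alpha v'+\eta,\qquad v\ge100\eta,$$

*then $v'-v\le36.2\,\eta$.*

**Proof.** Let $w_0:=e^{-1/2}$ and $w:=e^{-b/(2b')}\in[w_0,1)$. Note that $\alpha=1-w_0^2$ and $G(0)=0$. We apply Lemma 8(b) three times. For $(b',v')$ between $0$ and $b$, it gives

$$v'(1-w^2)\le G(b)\le v(1-w_0^2)+\eta.\tag{1}$$

For $(b,v)$ between $0$ and $b/2$, it gives $G(b/2)\ge v(1-w_0)$. For $(b',v')$ between $b/2$ and $b'$, it gives $G(b/2)-v'\le ew\,(G(b')-v')\le ew\eta-wv'$. The last two bounds combine to

$$v(1-w_0)\le v'(1-w)+ew\eta.$$

Multiplying by $1+w$ and substituting (1), we obtain

$$v(w-w_0)\le\frac{1+ew(1+w)}{1-w_0}\,\eta.\tag{2}$$

As $w<1$, the right-hand side of (2) is at most $16.4\eta$. Since $v\ge100\eta$, this gives $w\le w_0+0.164<0.771$. Inserting this bound into (2) gives $v(w-w_0)\le12\eta$, and hence $w<0.727$. Finally, by (1),

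$$v'-v\le\frac{v(w-w_0)(w+w_0)+\eta}{1-w^2}\le\frac{12\cdot1.334+1}{0.471}\,\eta\le36.2\,\eta.\qquad◀$$

▶ **Lemma 13.** *The margins satisfy (R2).*

**Proof.** Let $i<j$, $s:=\max\{s_i,s_j\}$, and $a_i\ge240s$. Choose $q$ with $\mu_q\le es<\mu_{q+1}$, and let $\ell\in\{i,j\}$. Since $s_\ell^{\mathrm{run}}\le s<\mu_{q+1}/e$, the definition of $s_\ell^{\mathrm{run}}$ forces

$$a_\ell\le\alpha U_q(b_{\ell+1})+s.\tag{3}$$

Every prefix of the run on $N_q$ is empty or a candidate. Lemma 8(c) with $\theta=\mu_q$ therefore gives

$$G_q(b_{\ell+1})\le a_\ell+es.\tag{4}$$

We apply Lemma 12 to this run, with $b=b_{i+1}$, $b'=b_{j+1}$, and $\eta=(1+e)s$. Its first two hypotheses follow from (3) and (4). The third holds because (3) gives $v\ge239s/\alpha>100\eta$.

By Lemma 8(b), $G_q(b)\ge\alpha v$, so (4) gives $a_i\ge\alpha v-es$. By (3), $a_j\le\alpha v'+s$. Hence

$$a_j-a_i\le\alpha(v'-v)+\eta\le(36.2\alpha+1)(1+e)s<90s.\qquad◀$$

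There are $\mathcal O(n^4)$ runs, each using $\mathcal O(n^2)$ evaluations of $f$. All numbers that we compare have the form $x+y/e$, with rationals $x,y$ of polynomial length; for $\gamma=\alpha$, we first cancel $\alpha$ in line 3 of Algorithm 1. Each comparison thus reduces to comparing a rational with $e$, which the continued fraction of $e$ decides in polynomial time. Theorem 7 and Lemmas 11 and 13 now give our main result.

▶ **Theorem 14.** *Let $f$ be monotone submodular, let $c$ be a positive linear cost, and let $\gamma\in(0,1-1/e]$ be rational or equal to $1-1/e$. A deterministic polynomial-time algorithm computes a $(1,\gamma)$-Pareto set $\mathcal P$ with*

$$|\mathcal P|\le\min\{1200,\,2\lambda+2\}\cdot|\mathcal P^{\min}|.$$

*It evaluates $f$ at most $\mathcal O(n^6)$ times.*

## 5 Applications and Limits

Table 1 summarizes the size ratios. Theorem 14 does not conflict with the oracle lower bound of [2], since our algorithm uses the structure of greedy runs.

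**Table 1** Polynomial-time size ratios, where $\alpha=1-1/e$ and $\lambda=\log_{\alpha/\gamma}(1/\alpha)$. The lower bounds assume $\mathbf P\neq\mathbf{NP}$. "PC" abbreviates Prize-Collecting.

| Problem | Accuracy | Size ratio | Reference |
|---|---|---|---|
| Monotone submodular profit, linear cost | $\gamma<\alpha$ | $\le2\lceil\lambda\rceil+2$ | [2] with [13] |
| Monotone submodular profit, linear cost | $\gamma\le\alpha$ | $\le\min\{1200,2\lambda+2\}$ | Theorem 14 |
| PC Set Cover | $\gamma=\alpha$ | no constant below $2$ | Theorem 16 |
| PC Set Cover, at most $k$ sets | $\gamma<\alpha$ | no constant below $\lambda+1$ | Theorem 17 |
| PC Set Cover, at most $k$ sets | $\gamma=\alpha$ | no constant | Theorem 17 |

**Prize-Collecting Set Cover.** Here the items are sets with positive costs, and a selection earns the total profit of the elements it covers. This profit is monotone submodular. Combining Theorem 14 with Observation 1 also gives absolute size bounds that do not depend on the costs.

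▶ **Corollary 15.** *For Prize-Collecting Set Cover with $n$ sets, a $(1,1-1/e)$-Pareto set with size ratio at most $1200$ can be computed in polynomial time. Its size is $\mathcal O(n)$. If the universe $Q$ has unit profits, its size is also $\mathcal O(1+\log|Q|)$.*

Theorem 14 likewise covers weighted matroid rank functions, and facility location with opening costs where each client pays the highest of its non-negative profits at the open facilities.

**Limits.** We use the following result of Feige [4, proof of Thm. 5.3]. For every fixed $\delta>0$, given a universe $Q$, a family $\mathcal T$ of non-empty subsets, and an integer $k$, it is **NP**-hard to distinguish between two cases.

- **Yes:** some $k$ sets cover $Q$.
- **No:** any $k$ sets cover at most $(\alpha+\delta)|Q|$ elements.

In particular, the accuracy $\alpha$ in Corollary 15 cannot be raised to any larger constant unless $\mathbf P=\mathbf{NP}$. Some overhead in size is necessary as well.

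▶ **Theorem 16.** *Let $\rho<2$ be a constant. Unless $\mathbf P=\mathbf{NP}$, no polynomial-time algorithm computes $(1,\alpha)$-Pareto sets for Prize-Collecting Set Cover with size ratio at most $\rho$.*

**Proof.** Take Feige's problem with $\delta=0.01$, and fix $L$ with $\rho(L+1)<2L+1$. We build levels $1,\dots,L+1$ on disjoint elements.

- Each level $\ell$ has a set $z_\ell$ that covers one private element of profit $1.5\cdot20^\ell$.
- Each level $\ell\le L$ also has a copy of $(Q,\mathcal T)$, with total profit $20^\ell$ spread evenly over $Q$.
- Every set of level $\ell$ costs $(k+2)^\ell$.

The levels below $\ell$ together carry profit less than $0.14\cdot20^\ell$.

In the no-case, consider a solution with cost in $[(k+2)^\ell,(k+2)^{\ell+1})$, where $\ell\le L$. It has at most $k+1$ sets of level $\ell$ and none of a higher level. Its profit is therefore at most $(1.5+\alpha+0.01+0.14)\,20^\ell<\frac{1.5}\alpha20^\ell$, so $\{z_\ell\}$ approximates it. All more expensive solutions are approximated by $\{z_{L+1}\}$. Hence $|\mathcal P^{\min}|\le L+1$.

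In the yes-case, a solution that approximates $\{z_\ell\}$ must consist of a single set of level $\ell$. For $\ell\le L$, consider also $z_\ell$ together with a cover of level $\ell$ by $k$ sets. A solution that approximates it costs less than $(k+2)^{\ell+1}$ and has profit at least $2.5\alpha\cdot20^\ell>1.5\cdot20^\ell$. So its highest level is $\ell$, and it contains more than one set. Hence $|\mathcal P^{\min}|\ge2L+1$, and the size of the output distinguishes the two cases. ◀

Lastly, we allow at most $k$ sets per solution, where $k$ is part of the input. For a single budget, randomized algorithms still come arbitrarily close to the ratio $\alpha$ [8]. However, the hardness can now be tight at many budgets at once, and a size ratio of the order given by [2] becomes necessary.

▶ **Theorem 17.** *Fix $\gamma\in(0,\alpha]$ and a constant $\rho<\lambda+1$; for $\gamma=\alpha$, any constant $\rho$ is allowed. Unless $\mathbf P=\mathbf{NP}$, no polynomial-time algorithm computes $(1,\gamma)$-Pareto sets with size ratio at most $\rho$ for Prize-Collecting Set Cover with at most $k$ sets per solution.*

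**Proof.** Since $\lambda+1=\log_{\alpha/\gamma}(1/\gamma)$, there is a rational $\omega>\alpha/\gamma$ with $\rho\log_{1/\gamma}\omega<1$. Take Feige's problem with a $\delta>0$ such that $\alpha+\delta<\gamma\omega$.

The universe is $Q\times\{0,\dots,L\}$, for an $L$ chosen below. An element $(x,0)$ has profit $1$, and $(x,\ell)$ has profit $\omega^\ell-\omega^{\ell-1}$ for $\ell\ge1$. For each $T\in\mathcal T$ and each level $\ell\in\{0,\dots,L\}$, there is a set $T\times\{0,\dots,\ell\}$ of cost $(k+1)^\ell$.

Every solution has profit in $[1,|Q|\omega^L]$. By Observation 1,

$$|\mathcal P^{\min}|\le1+\log_{1/\gamma}|Q|+L\log_{1/\gamma}\omega.$$

We can thus choose $L\in\mathcal O(1+\log|Q|)$ such that $\rho|\mathcal P^{\min}|<L+1$. We run the supposed algorithm and accept if, for some output solution, the underlying sets of $\mathcal T$ cover more than $(\alpha+\delta)|Q|$ elements. In the no-case, we never accept.

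In the yes-case, each level $\ell$ has a solution of cost at most $k(k+1)^\ell$ and profit $\omega^\ell|Q|$. An output solution that approximates it uses no level above $\ell$. The output has at most $L$ solutions, so for some $\ell$, this solution uses only levels below $\ell$. Each element of $Q$ that it covers then contributes at most $\omega^{\ell-1}$, while its profit is at least $\gamma\omega^\ell|Q|$. Its underlying sets therefore cover at least $\gamma\omega|Q|>(\alpha+\delta)|Q|$ elements, and we accept. ◀

Without the cardinality constraint, the best size ratio at accuracy $1-1/e$ lies between $2$ and $1200$, assuming $\mathbf P\ne\mathbf{NP}$. We leave its exact value open.
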